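\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newenvironment{proof}{\noindent Proof.\quad}{\hfill$\square$\medskip}

\begin{document}

\title{A Short Proof of the Maximum Principles for\\ Model Uncertainty Stochastic Mean-Field Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give a short proof of the sufficient and the necessary maximum
principles of Agram and \O ksendal for a game with partial information, in
which one player controls a jump diffusion through a measure-valued process
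and both payoffs depend on the law of the state. Both principles follow from
one identity, obtained from the scalar It\^o product rule. Neither the state
nor its law is differentiated with respect to the control, and the law is not
differentiated in time.\medskip

\noindent We make explicit the conventions that the original proofs use:
integrability of the terms involved, convex admissible sets for sufficiency,
and joint differentiability and uniformly integrable difference quotients for
necessity. Examples show that the convexity and the uniform integrability
cannot be omitted.\medskip

\noindent As an application we obtain both principles with no operator-valued
adjoint equation, when the remaining hypotheses are imposed on explicitly
modified payoff functions.
\end{abstract}

\paragraph{MSC(2020):} 93E20, 91A15, 49K45, 60H10.

\paragraph{Keywords:} Stochastic maximum principle; mean-field control; model
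uncertainty; measure-valued control; Nash equilibrium; increment formula.

\section{Introduction}

\noindent One way to describe an uncertain mean-field model is to let an
opponent choose the measure that enters its coefficients. Agram and
\O ksendal \cite{AO} studied the resulting game. Their main results are a
sufficient and a necessary maximum principle for Nash equilibria (Theorems 10
and 13 in \cite{AO}), with counterparts for saddle points (Theorems 14 and 15
there).

Their proofs treat the law of the state as a second state variable. They
establish its differentiability in time and apply the It\^o formula to its
pairing with an operator-valued adjoint process. For necessity they also
linearise the state equation, differentiate the law with respect to the
control, interchange this derivative with the time derivative, and carry out a
second duality computation.

The purpose of this paper is to remove all these steps. We use two observations.

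\begin{itemize}
\item The operator-valued adjoint equation is solvable only if the expected
derivatives of the payoff functions with respect to the law vanish (Lemma
\ref{vanish}). This is seen on scalar test functions, and nothing else about
that equation is needed.

\item The increment of the payoff is then \emph{equal} to the expectation of
two Taylor remainders (Lemma \ref{identity}). Their sign gives sufficiency,
and their first order behaviour gives necessity.
\end{itemize}

\noindent No lemma of \cite{AO} is used. The first observation also shows that
the solvability hypothesis is restrictive. In Section \ref{appl} we dispense
with it by modifying the payoff functions without changing the payoffs.

Some conventions used in the proofs of \cite{AO} are not written in the
statements there, and we list them as hypotheses. The terms whose expectations
are taken must be integrable. For sufficiency the admissible sets must be
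convex. For necessity we need the chain rule and differentiation under the
expectation, so we assume joint differentiability and uniform integrability.
The Appendix shows that the statements fail without the convexity or without
the uniform integrability. We do not discuss the consumption example of
\cite{AO}.\medskip

\noindent Increment formulas go back to Rozonoer \cite{R}. For stochastic
versions see Mou and Yong \cite{MY}, Kerimkulov \textit{et al} \cite{KSS},
whose proof of Lemma 2.3 contains, for diffusions without law dependence, the
computation behind our Lemma \ref{identity}, and Ma \textit{et al} \cite{MMT},
who use random fields and spike variations. Once the law terms are gone, our
sufficiency argument is the classical one of Mangasarian \cite{Ma}, adapted to
jumps by Framstad \textit{et al} \cite{FOS}. The idea of differentiating a cost
using only a Lipschitz bound for the state appears in shape optimisation, in
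Ito \textit{et al} \cite{IKP}. The adjoint equation of Section \ref{appl} is of
the type found by Andersson and Djehiche \cite{AD} and Carmona and Delarue
\cite{CD}; for linearisation of the cost in the law see also Pfeiffer
\cite{Pf}. What we add is Lemma \ref{vanish} and the resulting reduction of
the four theorems of \cite{AO} to one identity.

\section{The Hilbert space of measures}

\noindent Fix $T>0$. Let $B$ be a Brownian motion and $\tilde N$ an independent
compensated Poisson random measure with L\'evy measure $\nu$ on
$\R_0=\R\setminus\{0\}$. They are defined on $(\Omega,\mathcal F,\PP)$, their
augmented filtration is $\mathbb F=(\mathcal F_t)$, and
$\mathcal F=\mathcal F_T$.

\begin{definition}[see \cite{AO}]
The space $\M_0$ is the completion of the finite signed measures on $\R$ in the
norm
\[
\|m\|^2=\int_\R\Big|\int_\R e^{ixy}\,m(dx)\Big|^2e^{-y^2}dy .
\]
The space $\M$ is the completion of the random measures $\mu$ with
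$\E[\|\mu\|^2]<\infty$, in the norm $\E[\|\mu\|^2]^{1/2}$.
\end{definition}

\noindent The Fourier transform embeds these spaces in separable $L^2$ spaces,
so both are separable real Hilbert spaces. We write $\mathcal L(Y)$ for the law
of $Y$.

\begin{lemma}\label{law}
For real random variables $Y,Y'$ we have
$\|\mathcal L(Y)-\mathcal L(Y')\|\le\E|Y-Y'|$.
\end{lemma}

\begin{proof}
Use $|\E[e^{iyY}-e^{iyY'}]|\le|y|\,\E|Y-Y'|$ and
$\int_\R y^2e^{-y^2}dy=\sqrt\pi/2<1$.
\end{proof}

\section{Preliminaries}

\noindent We use the following notation.

\begin{itemize}
\item $\mathcal S^2$ consists of the adapted c\`adl\`ag processes with square
integrable supremum. The spaces $\mathbb L^2$ and $\mathbb L^2_\nu$ consist of
the predictable processes that are square integrable for $dt\otimes\PP$ and
$dt\otimes\nu\otimes\PP$, respectively.

\item $\mathbb K$ is the dual of $\M_0$. A subscript $\mathbb K$ marks spaces
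of $\mathbb K$-valued processes, and $\langle\cdot,\cdot\rangle$ denotes
duality.

\item Player $i$ observes a subfiltration $\mathbb G^{(i)}=(\G^{(i)}_t)$ of
$\mathbb F$. Player 1 chooses $\mu$ from a set $\mathbb M_{\mathbb G}$ of
$\M$-valued $\mathbb G^{(1)}$-predictable processes. Player 2 chooses $u$ from
a set $\mathcal A_{\mathbb G}$ of $\mathbb G^{(2)}$-predictable processes with
values in a convex set $\mathcal U\subseteq\R$.
\end{itemize}

\noindent We only use that $\M$ is a separable Hilbert space, so the values of
$\mu$ may equally be taken in $\M_0$. The next fact is standard.

\begin{lemma}\label{proj}
Let $V$ be a separable Hilbert space, $\mathbb G=(\G_t)$ a subfiltration and
$f\in L^1(dt\otimes\PP;V)$. There is a $\mathbb G$-predictable $k$ with
$k(t)=\E[f(t)|\G_t]$ a.s., for a.a.\ $t$.
\end{lemma}

\begin{proof}
Such $f$ form a closed subspace of $L^1$, so let $f=\mathbf 1_I(t)\,\xi e$ with
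$I$ an interval, $\xi$ bounded and $e\in V$. The martingale $Y_t=\E[\xi|\G_t]$
is $L^2$-continuous except at the countably many jumps of $\E[Y_t^2]$. Hence it
is the $L^1$ limit of the predictable processes
$\sum_{j<n}Y_{jT/n}\mathbf 1_{(jT/n,(j+1)T/n]}$.
\end{proof}

\section{The game under model uncertainty}

\noindent The state starts at a given point $x_0\in\R$ and satisfies
\begin{align}
dX(t)={}&b(t,X(t),\mu(t),u(t))\,dt+\sigma(t,X(t),\mu(t),u(t))\,dB(t)\nonumber\\
&+\textstyle\int_{\R_0}\gamma(t,X(t^-),\mu(t),u(t),\zeta)\,\tilde N(dt,d\zeta).
\label{sde}
\end{align}
With $M(t)=\mathcal L(X(t))$, the payoffs are
\[
J_i(\mu,u)=\E\Big[g_i(X(T),M(T))+\int_0^T\ell_i(t,X(t),M(t),\mu(t),u(t))\,dt\Big],
\qquad i=1,2 .
\]
All coefficients may be random: $b,\sigma,\gamma$ are predictable, $\ell_i$ is
adapted and $g_i$ is $\mathcal F_T$-measurable. As in \cite{AO}, every
admissible pair is supposed to give a unique solution $X\in\mathcal S^2$, along
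which $g_i$ and $\ell_i$ are integrable.

\subsection{Nonzero-sum games}

\begin{problem}
Find a Nash equilibrium, that is, an admissible pair $(\hat\mu,\hat u)$ such
that $J_1(\mu,\hat u)\le J_1(\hat\mu,\hat u)$ and
$J_2(\hat\mu,u)\le J_2(\hat\mu,\hat u)$ for all admissible $\mu$ and $u$.
\end{problem}

\begin{definition}[The Hamiltonian]
With $\ell_i$ evaluated at $(t,x,m,\mu,u)$ and $b,\sigma,\gamma$ at
$(t,x,\mu,u)$, put
\[
h_i=\ell_i+p_i^0b+q_i^0\sigma+\textstyle\int_{\R_0}r_i^0(\zeta)\gamma(\zeta)\,\nu(d\zeta),
\qquad H_i=h_i+\langle p^1_i,\beta(m)\rangle ,
\]
where $\beta(m)=m'$ is the time derivative of a path in $\M_0$.
\end{definition}

\noindent The Hamiltonian of \cite{AO} is $H_i$. The difference $H_i-h_i$ is
linear in $m$ and free of $x,\mu,u$. So $H_i$ and $h_i$ have the same
derivatives in $x,\mu,u$, the same concavity properties and the same maximum
conditions, and we state all of these with $h_i$. The functions
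$\ell_i,g_i,h_i$ are assumed to have partial (Fr\'echet) derivatives in
$x,m,\mu,u$.

Fix an admissible pair $(\hat\mu,\hat u)$, with state $\hat X$ and law
$\hat M$. A hat on a function means evaluation along this pair. We treat both
players at once: choose $i$, hold the opponent's control at its given value,
and omit that control and the index $i$. Thus $v$ stands for $\mu$ or $u$, the
space $V$ is $\M$ or $\R$, the admissible set is $\mathcal V$, and the
filtration is $\mathbb G$. \emph{Every hypothesis below is imposed on both
players.}

The adjoint equations of \cite{AO} are the real-valued BSDE
\begin{equation}\label{p0}
\begin{cases}
dp^0(t)=-\partial_x\hat h(t)\,dt+q^0(t)\,dB(t)+\int_{\R_0}r^0(t,\zeta)\,\tilde N(dt,d\zeta),\\
p^0(T)=\partial_x\hat g,
\end{cases}
\end{equation}
in $\mathcal S^2\times\mathbb L^2\times\mathbb L^2_\nu$, and the
operator-valued BSDE
\begin{equation}\label{p1}
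\begin{cases}
dp^1(t)=-\nabla_m\hat H(t)\,dt+q^1(t)\,dB(t)+\int_{\R_0}r^1(t,\zeta)\,\tilde N(dt,d\zeta),\\
p^1(T)=\nabla_m\hat g,
\end{cases}
\end{equation}
in $\mathcal S^2_{\mathbb K}\times\mathbb L^2_{\mathbb K}\times\mathbb L^2_{\nu,\mathbb K}$.
Since $\beta$ acts on paths, so does the driver of \eqref{p1}. The rule, given
at the start of the proof of Theorem 13 in \cite{AO}, is
\begin{equation}\label{rule}
\langle\nabla_m\hat H(t),n(t)\rangle
=\langle\nabla_m\hat\ell(t),n(t)\rangle+\langle p^1(t),n'(t)\rangle
\end{equation}
for differentiable paths $n$ in $\M_0$.

From now on a solution of \eqref{p0} is given and is inserted in $h$, which
becomes a random function $h(t,x,m,v)$. For $v\in\mathcal V$, with state $X$
and law $M$, we denote increments by a tilde:
\[
\tilde X=X-\hat X,\qquad\tilde h(t)=h(t,X(t),M(t),v(t))-\hat h(t),
\]
and likewise for $M,v,b,\sigma,\gamma,\ell,g$. Our standing integrability
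convention is:

\begin{itemize}
\item[(I)] $\nabla_m\hat g$ is $\PP$-integrable, and $\nabla_m\hat\ell$,
$\tilde h$ and $\partial_x\hat h\,\tilde X$ are $dt\otimes\PP$-integrable for
each $v\in\mathcal V$.
\end{itemize}

\noindent Put $a(t)=\E[\nabla_m\hat\ell(t)]$ and $c=\E[\nabla_m\hat g]$. In
place of \eqref{p1} we shall only need the condition
\begin{equation}\label{C}
\langle c,\tilde M(T)\rangle+\int_0^T\langle a(t),\tilde M(t)\rangle\,dt=0
\quad\text{for all }v\in\mathcal V .
\end{equation}

\begin{lemma}\label{vanish}
If \eqref{p1} has a solution, then $c=0$ and $a(t)=0$ for a.a.\ $t$. In
particular \eqref{C} holds.
\end{lemma}

\begin{proof}
Let $n(t)=\chi(t)e$, where $e\in\M_0$, $\chi\in C^1[0,T]$ and $\chi(0)=0$. By
\eqref{p1} and \eqref{rule}, the real process $\langle p^1,n\rangle$ is the sum
of a martingale and a term with drift
$\langle p^1,n'\rangle-\langle\nabla_m\hat H,n\rangle=-\langle\nabla_m\hat\ell,n\rangle$.
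Taking expectations,
\begin{equation}\label{test}
\langle c,n(T)\rangle+\int_0^T\langle a(t),n(t)\rangle\,dt=0 .
\end{equation}
Let $e$ run through a countable dense set. Functions $\chi$ with compact
support in $(0,T)$ give $a=0$ a.e., and then $\chi(t)=t$ gives $c=0$.
\end{proof}

\noindent One might read \eqref{p1} more weakly and test it only on the paths
$n=\tilde M$. Then \eqref{test} is exactly \eqref{C}, so the theorems below
cover that reading as well.

\begin{lemma}[The increment identity]\label{identity}
Assume (I) and \eqref{C}. For $v\in\mathcal V$ put
\begin{align*}
S&=\tilde g-\partial_x\hat g\,\tilde X(T)-\langle\nabla_m\hat g,\tilde M(T)\rangle,\\
R(t)&=\tilde h(t)-\partial_x\hat h(t)\,\tilde X(t)-\langle\nabla_m\hat h(t),\tilde M(t)\rangle .
\end{align*}
Then
\begin{equation}\label{main}
J(v)-J(\hat v)=\E\Big[S+\int_0^TR(t)\,dt\Big].
\end{equation}
\end{lemma}

\begin{proof}
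By the It\^o product rule, $p^0\tilde X$ starts at $0$ and has drift
\[
p^0\tilde b+q^0\tilde\sigma+\textstyle\int_{\R_0}r^0\tilde\gamma\,d\nu-\partial_x\hat h\,\tilde X
=\tilde h-\tilde\ell-\partial_x\hat h\,\tilde X .
\]
This drift is integrable by (I), and $\sup_t|p^0\tilde X|$ is integrable
because both factors lie in $\mathcal S^2$. So the local martingale part is a
martingale, and
\[
\E\int_0^T\tilde\ell\,dt
=\E\Big[-\partial_x\hat g\,\tilde X(T)+\int_0^T(\tilde h-\partial_x\hat h\,\tilde X)\,dt\Big].
\]
Add $\E[\tilde g]$ to both sides and subtract \eqref{C} from the right side.
Since $\tilde M$ is deterministic and $\nabla_m\hat h=\nabla_m\hat\ell$, this
is \eqref{main}.
\end{proof}

\begin{theorem}[Sufficient nonzero-sum maximum principle]\label{suff}
Assume (I), and that \eqref{p1} has a solution or, more generally, that
\eqref{C} holds. Suppose that $\mathcal V$ is convex and that, for a.a.\ $t$:
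\begin{enumerate}
\item (Concavity) $h(t,\cdot)$ is concave in $(x,m,v)$ and $g$ is concave in
$(x,m)$, a.s.
\item (Maximum condition) The variables below are integrable and
\[
\E[\hat h(t)|\G_t]=\operatorname*{ess\,sup}_{v\in\mathcal V}
\E[h(t,\hat X(t),\hat M(t),v(t))|\G_t]\quad\text{a.s.}
\]
\end{enumerate}
Then $(\hat\mu,\hat u)$ is a Nash equilibrium.
\end{theorem}

\begin{proof}
Let $v\in\mathcal V$. Concavity\footnote{Partial derivatives suffice here. The
one-sided directional derivative $D$ of a concave function is superadditive, so
$\tilde h\le D(\tilde X,\tilde M,\tilde v)\le
D(0,0,\tilde v)-D(-\tilde X,0,0)-D(0,-\tilde M,0)$.} gives $S\le0$ and
$R(t)\le\langle\nabla_v\hat h(t),\tilde v(t)\rangle$. For $0<\lambda\le1$ the
quotients
\[
\lambda^{-1}\big\{h(t,\hat X(t),\hat M(t),\hat v(t)+\lambda\tilde v(t))-\hat h(t)\big\}
\]
have nonpositive mean, by the maximum condition. As $\lambda\downarrow0$ they
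increase to $\langle\nabla_v\hat h(t),\tilde v(t)\rangle$. Monotone convergence
gives $\E[R(t)]\le0$ for a.a.\ $t$, and \eqref{main} gives $J(v)\le J(\hat v)$.
\end{proof}

\noindent Convexity of $\mathcal V$ served only to apply the maximum condition
to $\hat v+\lambda\tilde v$. It is not needed if that condition is known to
hold along these segments.\medskip

\noindent For the necessary principle we drop concavity and convexity, and
assume the following.

\begin{itemize}
\item[(N1)] The coefficients $b$, $\sigma$ and the $L^2(\nu)$-valued map
$\gamma$ are Lipschitz in $(x,v)$, uniformly in $(t,\omega)$. Along the given
pair, $h$ and $g$ are Fr\'echet differentiable jointly in $(x,m,v)$ and
$(x,m)$, respectively.

\item[(N2)] $\mathcal D$ is a set of bounded $\mathbb G$-predictable processes
$\eta$ such that $\hat v+\lambda\eta\in\mathcal V$ for small $|\lambda|$. It
contains $e\mathbf 1_A\mathbf 1_{(s,T]}$ for all $s<T$, all $A\in\G_s$ and all
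$e$ in a dense subset of $V$.

\item[(N3)] $\partial_x\hat h\in L^2(dt\otimes\PP)$ and
$\nabla_v\hat h\in L^1(dt\otimes\PP)$. For $\eta\in\mathcal D$ and
$v=\hat v+\lambda\eta$, the quotients $\tilde\ell/\lambda$ and
$\tilde g/\lambda$ are uniformly integrable along each sequence $\lambda\to0$.
\end{itemize}

\noindent In \cite{AO} the Lipschitz condition comes from bounded derivatives,
and $\mathcal D$ is the set of bounded admissible controls. Condition (N3)
justifies differentiating under the expectation. Given (N1), it holds for
instance if the derivatives of $\ell$ and $g$ grow at most linearly, uniformly
in $(t,\omega)$, and $\hat v$ is square integrable.

\begin{theorem}[Necessary nonzero-sum maximum principle]\label{nec}
Assume (I) and (N1)--(N3), and that \eqref{p1} has a solution or, more
generally, that \eqref{C} holds. Then
\begin{equation}\label{grad}
\frac{d}{d\lambda}J(\hat v+\lambda\eta)\Big|_{\lambda=0}
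=\E\int_0^T\langle\nabla_v\hat h(t),\eta(t)\rangle\,dt,\qquad\eta\in\mathcal D,
\end{equation}
and the following are equivalent:
\begin{description}
\item[(i)] For all directions $\eta$ of player 1 and $\pi$ of player 2,
\[
\tfrac{d}{d\lambda}J_1(\hat\mu+\lambda\eta,\hat u)|_{\lambda=0}
=\tfrac{d}{d\lambda}J_2(\hat\mu,\hat u+\lambda\pi)|_{\lambda=0}=0 .
\]
\item[(ii)] For a.a.\ $t$, almost surely,
$\E[\nabla_\mu\hat h_1(t)|\G^{(1)}_t]=0$ and
$\E[\partial_u\hat h_2(t)|\G^{(2)}_t]=0$.
\end{description}
In particular, (ii) holds if $(\hat\mu,\hat u)$ is a Nash equilibrium.
\end{theorem}

\begin{proof}
Let $v=\hat v+\lambda\eta$, with $\lambda\to0$ along a sequence. By (N1) and
the It\^o isometry,
\[
\E[\tilde X(t)^2]\le C\int_0^t(\E[\tilde X(s)^2]+\lambda^2)\,ds .
\]
Gronwall's inequality and Lemma \ref{law} show that
$\rho(t)=|\tilde X(t)|+\|\tilde M(t)\|+\|\tilde v(t)\|$ satisfies
$\sup_t\E[\rho(t)^2]\le C\lambda^2$.

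By differentiability, $R=\lambda\langle\nabla_v\hat h,\eta\rangle+\varepsilon\rho$,
where $\varepsilon\to0$ at every $(t,\omega)$ at which $\rho\to0$. Passing to
a.e.\ convergent subsequences, we see that $\varepsilon\to0$ in measure. Since
$\rho/\lambda$ is bounded in $L^2$, it follows that
$R/\lambda\to\langle\nabla_v\hat h,\eta\rangle$ in measure. In the same way
$S/\lambda\to0$ in probability. Moreover,
\begin{align*}
|R|&\le|\tilde\ell|+C\big(|p^0|+|q^0|+\|r^0\|_{L^2(\nu)}+|\partial_x\hat h|\big)\rho
+C|\lambda|\,\|\nabla_m\hat\ell\|,\\
|S|&\le|\tilde g|+|p^0(T)|\,\rho(T)+C|\lambda|\,\|\nabla_m\hat g\| .
\end{align*}
A fixed $L^2$ function times an $L^2$-bounded family is uniformly integrable.
So, by (N3) and (I), the same is true of $R/\lambda$ and $S/\lambda$. Dividing
\eqref{main} by $\lambda$ and applying Vitali's theorem, we get \eqref{grad}.

Let $k$ be the predictable version of $\E[\nabla_v\hat h(t)|\G_t]$ from Lemma
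\ref{proj}. The right side of \eqref{grad} equals
$\E\int_0^T\langle k,\eta\rangle\,dt$, so (ii) implies (i). Conversely, assume
(i) and take $e$ as in (N2). The signed measure $\langle k,e\rangle\,dt\,d\PP$
vanishes on the sets $(s,T]\times A$, $A\in\G_s$. These form a $\pi$-system
which contains $(0,T]\times\Omega$ and generates its predictable
$\sigma$-field. Hence $\langle k,e\rangle=0$ a.e. Using a countable dense set
of $e$, we obtain $k=0$ a.e.
\end{proof}

\subsection{Zero-sum game}

\noindent Now there is one payoff $J$, built from $\ell$ and $g$, with one
function $h$ and one pair of adjoint equations. The control $\mu$ minimises and
$u$ maximises.

\begin{theorem}[Zero-sum maximum principles]\label{zero}
Assume (I), and that \eqref{p1} has a solution or, more generally, that
\eqref{C} holds.
\begin{enumerate}
\item Suppose that the admissible sets are convex, $g$ is affine, and $h$ is
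convex in $(x,m,\mu)$ and concave in $(x,m,u)$. Suppose that the maximum
condition of Theorem \ref{suff} holds for $\hat u$, and holds for $\hat\mu$
with the essential infimum in place of the supremum. Then $(\hat\mu,\hat u)$ is
a saddle point:
\[
J(\hat\mu,u)\le J(\hat\mu,\hat u)\le J(\mu,\hat u)
\quad\text{for all admissible }\mu,u .
\]
\item Under (N1)--(N3), statements (i) and (ii) of Theorem \ref{nec}, with $J$
for $J_i$ and $h$ for $h_i$, are equivalent.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorems \ref{suff} and \ref{nec} with $J_1=-J$ and $J_2=J$. The adjoint
processes of player 1 are the negatives of those of $J$, so $h_1=-h$ and
$h_2=h$.
\end{proof}

\noindent Theorem 14 in \cite{AO} prints a supremum for $\mu$ too. As $\mu$
minimises, it has to be read as an infimum, which is how it is applied there.

\section{The maximum principles without the operator-valued equation}\label{appl}

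\noindent By Lemma \ref{vanish}, equation \eqref{p1} has no solution when $a$
or $c$ is nonzero. Our proofs reach this case too. The map $x\mapsto\delta_x$
is bounded and continuously differentiable from $\R$ to $\M_0$, by dominated
convergence applied to $e^{ixy}$. Put
\[
\ell^\sharp=\ell+\langle a(t),\delta_x-m\rangle,\qquad
g^\sharp=g+\langle c,\delta_x-m\rangle .
\]
For these functions, \eqref{p0} is the real-valued BSDE with driver and
terminal value
\[
\partial_x\hat h(t)+\partial_x\langle a(t),\delta_x\rangle\big|_{x=\hat X(t)},
\qquad
\partial_x\hat g+\partial_x\langle c,\delta_x\rangle\big|_{x=\hat X(T)} .
\]

\begin{theorem}\label{general}
Let $\nabla_m\hat\ell$ and $\nabla_m\hat g$ be integrable. The conclusions of
Theorems \ref{suff}, \ref{nec} and \ref{zero} hold for the original payoffs
without \eqref{p1} or \eqref{C}, provided that $h$, equation \eqref{p0} and all
the other hypotheses are taken with $\ell^\sharp,g^\sharp$ in place of
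$\ell,g$.
\end{theorem}

\begin{proof}
For every admissible pair we have $\E[\delta_{X(t)}]=M(t)$ in $\M_0$, since
both sides have the same Fourier transform. So $\ell^\sharp,g^\sharp$ define
the same payoffs as $\ell,g$. Along the given pair, their expected derivatives
in $m$ are $a(t)-a(t)=0$ and $c-c=0$. Thus \eqref{C} holds for them.
\end{proof}

\section{Appendix}

\noindent We show that three of the hypotheses cannot be omitted.

\begin{example}
Let $T=1$, $dX=u\,dt$, $X(0)=0$ and $\hat u=0$. Player 1 has payoff zero. The
data below are those of player 2, whose admissible controls in (b) and (c) are
the bounded predictable processes. In each case $(p^0,q^0,r^0)=0$ solves
\eqref{p0}.
\begin{description}
\item[(a)] (Convex admissible sets.) Let $\ell=u-(u-x)^2$, $g=0$ and
$\mathcal U=[0,1]$, and admit only the constant controls $0$ and $1$. Then
$p^1=0$ solves \eqref{p1}, $h=\ell$ is concave, and at $x=0$ it vanishes for
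both controls. So all other hypotheses of Theorem \ref{suff} hold. Yet
$J(1)=2/3>0=J(0)$.

\item[(b)] (Condition \eqref{C}.) Let $\ell=-u^2/2$, and let $g(m)$ be the
inner product of $\delta_1$ and $m$ in $\M_0$. Concavity and the maximum
condition hold. The constant control $\lambda$ has payoff
$\sqrt\pi\,e^{-(\lambda-1)^2/4}-\lambda^2/2$, whose derivative at $0$ is
positive. So $\hat u$ is not optimal. If the last term of \eqref{rule} were
dropped, the constant $p^1=g$ would solve \eqref{p1}. The sufficient principle
would therefore be false under that reading.

\item[(c)] (Uniform integrability.) Let $\ell=0$ and $g(x)=\cos(\xi x)$, where
$\xi$ is an $\mathcal F_1$-measurable standard Cauchy variable. Then $p^1=0$
solves \eqref{p1} and $h=0$, so (ii) of Theorem \ref{nec} holds. The constant
control $\lambda$ has payoff $e^{-|\lambda|}$, so (i) fails.
\end{description}
\end{example}

\end{document}
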